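# A Short Proof of Ergodicity for the Two-Stage Adaptive Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong law of large numbers of Mondal, Yin and Mandal for the two-stage adaptive Metropolis algorithm. Applying the current transition kernel to the test function does not change its long-run average along the chain, while applying it many times makes the function nearly constant. These two facts suffice, so no mixingales, Poisson equation, coupling or martingale convergence theorem are needed. The original paper assumes informally that the first stage density approximates the target well. We state this assumption precisely, in a form equivalent to the minorization on which the original proof rests. The same proof covers the multi-stage algorithm.

**Keywords:** Markov chain Monte Carlo, Adaptive Metropolis, Two-stage Metropolis-Hastings, Strong law of large numbers, Ergodicity.

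## 1 Introduction

Markov chain Monte Carlo (MCMC) methods estimate an integral by an average along a simulated path. Two common obstacles are a badly tuned proposal and a target density that is costly to evaluate. The adaptive Metropolis algorithm (Haario et al., 2001) addresses the first by learning the proposal covariance from the path. The two-stage Metropolis-Hastings algorithm (Christen and Fox, 2005) addresses the second by testing each candidate against a cheap approximation first. Mondal et al. (2021) combined them in the two-stage adaptive Metropolis (TSAM) algorithm. Their main theorem is a strong law of large numbers for bounded targets with bounded support.

An adaptive chain is not Markov, and several techniques have been developed for its averages. Mondal et al. (2021) invoke Theorem 2 of Haario et al. (2001), which depends on a strong law for mixingales; see also Atchadé and Rosenthal (2005). The coupling method of Roberts and Rosenthal (2007) is elementary but gives a weak law. Strong laws have also been obtained from the Poisson equation (Andrieu and Moulines, 2006; Saksman and Vihola, 2010) and from resolvents (Atchadé and Fort, 2010).

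The simplest treatment we know is that of Laitinen and Vihola (2024). They solve the Poisson equation for each kernel by an infinite series (their Theorem 3) and control the resulting martingale by the martingale convergence theorem and Kronecker's lemma (Lemma 5). Their key estimate bounds the change in the solution when the kernel changes (Lemma 8). For adaptive Metropolis they also use a Lipschitz estimate for the kernels (Lemma 14), whose proof is referred to Haario et al. (2001).

Here we dispense with all four of these steps. We show that $f$ and $P_t^m f$ have the same long-run average, where $P_t$ is the kernel in use at time $t$ and $m$ is fixed. Since $m$ stays fixed while time tends to infinity, the speed of mixing never has to be weighed against the effect of adaptation. This comparison of averages is due to Breiman (1960) for homogeneous Markov chains. A similar iteration is used for nonhomogeneous chains whose transition matrices approach a fixed matrix (Yang, 2009), and fixing the lag is also the idea behind the coupling of Roberts and Rosenthal (2007). Our contribution is the observation that Breiman's argument works with the random current kernel, without any knowledge of a limiting kernel.

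Section 2 recalls the algorithm and Section 3 proves the theorem. Section 4, which the proof does not use, examines the assumption on the approximate density and treats two variants. Section 5 contains some closing comments.

## 2 Description of the algorithm

Let $\pi$ be a probability density on $\mathbb R^d$ that vanishes outside a bounded measurable set $D$, and let $\pi^*$ be a nonnegative measurable approximation of it. Fix $s_d>0$, $\epsilon>0$, an integer $t_0\ge1$ and a positive definite matrix $C_0$. Given $X_0,\dots,X_{t-1}$, the TSAM algorithm generates $X_t$ as follows, where $x=X_{t-1}$.

1. Draw $y$ from the Gaussian density $q_{C_t}(x,\cdot)$ with mean $x$ and covariance
$$
C_t=\begin{cases}C_0,& t<t_0,\\ s_d\operatorname{cov}(X_0,\dots,X_{t-1})+s_d\epsilon I_d,& t\ge t_0.\end{cases}\tag{2.1}
$$
Here cov is the sample covariance, taken to be zero for a single point.

2. Pass $y$ to the second stage with probability
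$$
\alpha_1(x,y)=\min\Big(1,\frac{\pi^*(y)}{\pi^*(x)}\Big).\tag{2.2}
$$

3. If $y$ has passed, set $X_t=y$ with probability
$$
\alpha_2(x,y)=\min\Big(1,\frac{\pi(y)\pi^*(x)}{\pi(x)\pi^*(y)}\Big).\tag{2.3}
$$
After a rejection at either stage, set $X_t=x$.

The initial state is arbitrary subject to $\pi(X_0)>0$, which (2.3) requires. A candidate with $\pi(y)=0$ is never accepted, so we may take $D=\{\pi>0\}$.

**Remark 1:** Mondal et al. (2021, Section 2) assume that $\pi$ is "well approximated" by $\pi^*$, without defining the term. We take this standing assumption to mean that, for some $M<\infty$,
$$
\pi^*\le M\quad\text{and}\quad \pi\le M\pi^*\qquad\text{on }D.\tag{2.4}
$$
For bounded $\pi$, this holds if $\pi/\pi^*$ is bounded away from $0$ and $\infty$. It also holds if $\pi^*$ is continuous and positive on the closure $\bar D$, as in their two simulated examples. Section 4.1 shows that the theorem is false with no assumption on $\pi^*$, and that (2.4) is equivalent to the inequality used in the original proof.

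**Remark 2:** We need only two properties of (2.1). There is a compact set $\mathcal C$ of positive definite matrices such that, on every path,
$$
C_t\in\mathcal C\ \text{ for all }t,\qquad C_t-C_{t-1}\to0.\tag{2.5}
$$
Indeed, for $t\ge2$ the sample covariance equals $\frac{t}{t-1}(B_t-b_tb_t^T)$, where $b_t$ and $B_t$ are the averages of $X_i$ and $X_iX_i^T$ over $0\le i<t$. As $D$ is bounded, these averages are uniformly bounded and change by $O(1/t)$ at each step. Moreover, $C_t=C_0$ or $C_t\ge s_d\epsilon I_d$.

## 3 Ergodicity of the algorithm

For a bounded measurable function $g$ on $D$, write $\pi(g)=\int_D g(x)\pi(x)\,dx$. Let $\|\cdot\|$ denote both the supremum norm and the associated operator norm.

Put $u=\pi^*$ and $w=\pi/\pi^*$ on $D$, so that $uw=\pi$ and $u,w\le M$. Since $\min(1,b/a)=b/\max(a,b)$, the density of an accepted move under proposal covariance $C$ is
$$
q_C(x,y)\alpha_1(x,y)\alpha_2(x,y)=k_C(x,y)\pi(y),\qquad
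k_C(x,y)=\frac{q_C(x,y)}{\max\{u(x),u(y)\}\,\max\{w(x),w(y)\}}.\tag{3.1}
$$
The function $k_C$ is symmetric, and the transition kernel $Q_C$ acts by
$$
Q_Cg(x)=g(x)+\int_D\big(g(y)-g(x)\big)\,k_C(x,y)\,\pi(y)\,dy.\tag{3.2}
$$
By Fubini's theorem and induction, $Q_C^mg(x)$ is jointly measurable in $(C,x)$ for each $m$.

Let $P_t=Q_{C_t}$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. For $t\ge1$ the kernel $P_t$ is determined by $\mathcal F_{t-1}$, and the law of $X_t$ given $\mathcal F_{t-1}$ is $P_t(X_{t-1};\cdot)$.

**Theorem 1** (Mondal et al., 2021). *Let $\pi$ be a bounded probability density supported on a bounded measurable set $D\subset\mathbb R^d$. Let $(X_t)$ be generated by the TSAM algorithm of Section 2, with its standing assumption (2.4). Then, for every bounded measurable $f:D\to\mathbb R$,*
$$
\lim_{n\to\infty}\frac1{n+1}\sum_{t=0}^nf(X_t)=\int_Df(x)\pi(x)\,dx\qquad\text{almost surely.}
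$$

*Proof.* We may assume that $\pi(f)=0$ and $\|f\|\le1$. For $m\ge0$ define
$$
A_n^{(m)}=\frac1n\sum_{t=1}^n(P_t^mf)(X_t),
$$
where $P_t^m$ is the $m$-th power of the single kernel $P_t$. We must show that $A_n^{(0)}\to0$ almost surely. We verify three statements:

(i) There is a constant $\beta\in(0,1]$ such that $\|P_t^mf\|\le(1-\beta)^m$ for all $t$ and all $m\ge1$.

(ii) $\|P_t-P_{t-1}\|\to0$.

(iii) For each fixed $m\ge0$, $A_n^{(m)}-A_n^{(m+1)}\to0$ almost surely.

By (iii) and (i), with probability one,
$$
\limsup_{n\to\infty}|A_n^{(0)}|=\limsup_{n\to\infty}|A_n^{(m)}|\le(1-\beta)^m\qquad\text{for all }m\ge1,
$$
and the theorem follows on letting $m\to\infty$.

*Verification of (i).* The function $q_C(x,y)$ is positive and continuous on the compact set $\mathcal C\times\bar D\times\bar D$, so $k_C\ge\beta:=M^{-2}\min q>0$. Hence $Q_C(x;dy)-\beta\pi(y)\,dy$ is a nonnegative measure of mass $1-\beta$. If $\pi(g)=0$, this gives $\|Q_Cg\|\le(1-\beta)\|g\|$. Also $\pi(Q_Cg)=\pi(g)=0$, by (3.2) and the symmetry of $k_C$. The bound can therefore be iterated, which proves (i).

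*Verification of (ii).* The factor $\alpha_1\alpha_2$ is at most $1$ and does not depend on $C$. Thus
$$
\|P_t-P_{t-1}\|\le2\operatorname{vol}(D)\sup_{x,y\in D}\big|q_{C_t}(x,y)-q_{C_{t-1}}(x,y)\big|.
$$
This tends to zero by (2.5) and the uniform continuity of $q$ on the same compact set.

*Verification of (iii).* Put
$$
\xi_t=(P_t^mf)(X_t)-(P_t^{m+1}f)(X_{t-1}),\qquad S_n=\xi_1+\dots+\xi_n.
$$
Then $|\xi_t|\le2$, and $E[\xi_t\mid\mathcal F_{t-1}]=0$ because the function $P_t^mf$ is determined by $\mathcal F_{t-1}$. So the $\xi_t$ are orthogonal and $ES_n^2\le4n$. Consequently $\sum_j(S_{j^2}/j^2)^2$ has finite expectation, and $S_{j^2}/j^2\to0$ almost surely. As $|S_n-S_{j^2}|\le4j$ for $j^2\le n<(j+1)^2$, we get $S_n/n\to0$ almost surely. (This is Rajchman's classical argument.)

By definition,
$$
nA_n^{(m)}=S_n+\sum_{t=1}^n(P_t^{m+1}f)(X_{t-1}).
$$
Replace $P_t$ by $P_{t-1}$ in the last sum, one factor at a time. Markov kernels have norm one, so the $t$-th term changes by at most $(m+1)\|P_t-P_{t-1}\|$. The new sum equals $nA_n^{(m+1)}$ up to two end terms, each at most $1$ in absolute value. Therefore
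$$
\big|A_n^{(m)}-A_n^{(m+1)}\big|\le\frac{|S_n|+2}{n}+\frac{m+1}{n}\sum_{t=1}^n\|P_t-P_{t-1}\|,\tag{3.3}
$$
which tends to zero almost surely by (ii). ∎

## 4 Scope and applications of the proof

### 4.1 The assumption on the approximate density

Some assumption on $\pi^*$ is indispensable, and closeness to $\pi$ in the supremum norm is not enough. Take $D=(0,1)$, $\pi(x)=2x$ and $\eta\in(0,1)$. Let $\pi^*$ be $\pi$ conditioned on $(\eta,1)$, so that $\|\pi-\pi^*\|\to0$ as $\eta\to0$. If $X_0>\eta$, the first stage rejects every candidate in $(0,\eta]$. The chain never visits this interval, although its target probability is $\eta^2>0$.

The original proof works with kernels of the form
$$
K(x;\cdot)=Q_{C(x)}(x;\cdot),\qquad C:D\to\mathcal C\ \text{measurable},\tag{4.1}
$$
obtained by fixing all past states except the last. It asserts statement (b) below and deduces (c), which is a hypothesis of the theorem of Haario et al. (2001). These are (3.13) and (3.9) in Mondal et al. (2021). Each of them is equivalent to (2.4).

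**Proposition 1.** *Let $\pi^*>0$ on $D$, and let $K$ be any kernel of the form (4.1). The following are equivalent.*

*(a) Condition (2.4) holds for some $M<\infty$.*

*(b) For some $\beta>0$, $K(x;A)\ge\beta\int_A\pi(y)\,dy$ for all $x\in D$ and all measurable $A\subset D$.*

*(c) For some $r\ge1$, the Dobrushin coefficient $\delta(K^r)=\sup_{x,x',A}|K^r(x;A)-K^r(x';A)|$ is less than $1$.*

*Proof.* The verification of (i) shows that (a) implies (b), and (b) gives $\delta(K)\le1-\beta$.

Suppose that (a) fails. Then there are distinct points $x_j\in D$ with $u(x_j)\to\infty$ or $w(x_j)\to\infty$. In either case $\alpha_1(x_j,y)\alpha_2(x_j,y)\to0$ for every $y\in D$. The proposal densities are uniformly bounded and $D$ has finite volume, so dominated convergence gives $K(x_j;\{x_j\})\to1$. Hence, for each $r$,
$$
K^r(x_j;\{x_j\})\to1,\qquad K^r(x_{j+1};\{x_j\})\le1-K^r(x_{j+1};\{x_{j+1}\})\to0.
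$$
Thus $\delta(K^r)=1$ for every $r$, and (c) fails. ∎

Theorem 1 therefore covers every case in which the original proof is valid. Taking $C(x)$ constant shows that the simultaneous uniform ergodicity assumed by Laitinen and Vihola (2024) also forces (2.4). A positive $\pi^*$ that violates (2.4) lies outside both arguments, and we make no claim about that case. For related effects of a poor approximation on nonadaptive two-stage chains, see Banterle et al. (2015) and Sherlock and Lee (2017).

### 4.2 Application to periodic updates and to several stages

The adaptation rule entered the proof only through (2.5) and the fact that $C_t$ is determined by the past. Both remain true if (2.1) is recomputed only at multiples of a fixed integer, as suggested in Remark 3 of Mondal et al. (2021). So Theorem 1 holds for that variant.

Mondal et al. (2021, Section 5) also suggest screening candidates in more than two stages. Following Banterle et al. (2015), write $\pi=w_1\cdots w_\ell$ on $D$, and let stage $j$ pass a candidate $y\in D$ with probability $\min(1,w_j(y)/w_j(x))$. Suppose that $0<w_j\le M$ for each $j$. Then (3.2) holds with
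$$
k_C(x,y)=\frac{q_C(x,y)}{\prod_{j=1}^{\ell}\max\{w_j(x),w_j(y)\}}.
$$
This function is symmetric and at least $M^{-\ell}\min q$. The proof of Theorem 1 applies with this value of $\beta$ and gives the strong law for the multi-stage algorithm.

## 5 Discussion and conclusion

The ergodicity of the TSAM algorithm follows from Doeblin's contraction bound, uniform continuity of the Gaussian density and a second moment estimate. The martingale, adaptation and boundary terms in (3.3) have counterparts in the decomposition of Andrieu and Moulines (2006). There they involve the solution of the Poisson equation, which has to be constructed and then shown to be stable under adaptation. Here they involve a fixed power of the kernel, whose stability is immediate. The longer route remains useful for finer results such as central limit theorems, which our argument does not give.
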